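# A short proof of low-tubal-rank tensor recovery in any ortho-normal basis without dual certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Ai, Du, Fang and Mei showed that an incoherent $n\times n\times n_3$ tensor of tubal rank $r$ is recovered by tensor nuclear norm minimisation from $O(rnn_3\log^2(nn_3))$ random coefficients in any ortho-normal basis. Their proof follows Gross's golfing scheme. We give a shorter proof that uses no dual certificate, no splitting of the sample and no concentration inequality. It rests on one inequality for matrices whose sampled coefficients vanish, which we derive from the Golden–Thompson inequality and a union bound. One substitution in it settles Fourier-type bases, and a second settles general bases. The constants are explicit and rectangular tensors are included. For a Fourier-type basis the proof gives more, since a single sample recovers all tensors of tubal rank at most $r$.

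## 1 | INTRODUCTION

The tensor singular value decomposition (t-SVD) [2] gives order-3 tensors a notion of rank, the tubal rank, and a convex surrogate for it, the tensor nuclear norm (TNN). Zhang and Aeron [3] and Lu et al. [4] analysed TNN minimisation when random entries are observed. Ma et al. [1] extended the guarantee to coefficients in an arbitrary ortho-normal basis, with dynamic magnetic resonance imaging as an application. Their Theorem 2 is the subject of this paper.

Such guarantees are usually proved by constructing a dual certificate, following Candès and Recht [5]. The simplest construction we know is the golfing scheme of Gross [6]. Recht [7] and Chen [8] developed it for entry sampling, and it remains the textbook method [9]. Recently, Hariri [10] and Yan et al. [11] obtained the optimal single logarithm for matrix completion. These results concern entry sampling, and the proof in [10] estimates a certificate by trace moments.

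Our proof comes from a different line of work. The closest precedent is the entropic descent of Burstein, Iosevich and Krause [12, 13] for bounded scalar orthonormal systems. They let one entropy potential pay for corrections at all scales, and take a union bound over the possible records of corrections. Section 4.1 follows the same principle, which is also related to sample compression [14]. The matrix potential and its Golden–Thompson estimate are due to Tsuda, Rätsch and Warmuth [15]. Quadratic corrections in the exponent appear in online learning [16, 17], and second-order bounds were applied to matrix prediction in [18].

We add two devices, which to our knowledge are new. The first is a pair of descent steps whose errors cancel. It removes the need for thresholds and tail bounds, and it produces a matrix variance term, so that basis elements of large spectral norm can be handled. The second encodes the tangent space as an extra diagonal block of the measurement matrices, so that it needs no separate probabilistic estimate. Table 1 compares the result with the golfing proof.

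**TABLE 1** Ingredients of the two proofs

| | Golfing proof [1, 6] | This proof |
|---|---|---|
| Imported tool | Matrix Bernstein inequality, itself derived from Golden–Thompson | Golden–Thompson |
| Probability | Four tail estimates: isometry on the tangent space, decay of coefficients, two spectral bounds | A fixed set of $s$ indices is missed with probability $(1-p)^s$ |
| Sample | Split into independent batches | Not split |
| Optimality | Subgradient inequality, approximate certificate, absorption of its error | Subgradient inequality |

Section 2 recalls the t-SVD. Section 3 states the theorem, Section 4 proves it, and Section 5 concludes. The appendix contains two examples about the form of the statement, and is not used in the proof.

## 2 | BRIEF OVERVIEW OF t-SVD

### 2.1 | Notations and preliminaries

Calligraphic letters denote real tensors, of size $n_1\times n_2\times n_3$ unless stated otherwise. We put

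$$n=\min(n_1,n_2),\qquad N=n_1n_2n_3,\qquad D=(n_1+n_2)n_3 .$$

For matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|_F$ is its norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm, so $|\langle A,B\rangle|\le\|A\|\|B\|_*$. We write $A\oplus B$ for a block-diagonal matrix and $\preceq$ for the positive semidefinite order. Logarithms are natural.

### 2.2 | Tensor singular value decomposition

Let $\overline{\mathcal A}$ be the $n_1n_3\times n_2n_3$ block-circulant matrix whose first block column lists the frontal slices of $\mathcal A$. The t-product, the tensor transpose and the inner product satisfy

$$\overline{\mathcal A*\mathcal B}=\overline{\mathcal A}\;\overline{\mathcal B},\qquad \overline{\mathcal A^T}=\overline{\mathcal A}^{\,T},\qquad \langle\overline{\mathcal A},\overline{\mathcal B}\rangle=n_3\langle\mathcal A,\mathcal B\rangle .\tag{1}$$

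The discrete Fourier transform makes $\overline{\mathcal A}$ unitarily equivalent to the block-diagonal matrix of Fourier-domain slices used in [1]. The tensor spectral norm and the TNN are therefore

$$\|\mathcal A\|=\|\overline{\mathcal A}\|,\qquad \|\mathcal A\|_{\rm TNN}=\|\overline{\mathcal A}\|_* .\tag{2}$$

**Theorem 1** (Reduced t-SVD [2]). *A tensor $\mathcal M$ of tubal rank $r$ factors as $\mathcal U*\mathcal S*\mathcal V^T$. Here $\overline{\mathcal U}$ and $\overline{\mathcal V}$ each have $rn_3$ orthonormal columns, $\mathcal S$ has diagonal frontal slices, and $\overline{\mathcal S}$ is positive semidefinite.*

Put $\mathcal E=\mathcal U*\mathcal V^T$, so that $\|\mathcal E\|_F^2=r$. The orthogonal projections onto the tangent space $T$ at $\mathcal M$ and onto its complement are

$$\mathcal P_T\mathcal Z=\mathcal Z-\mathcal P_{T^\perp}\mathcal Z,\qquad \mathcal P_{T^\perp}\mathcal Z=(\mathcal I-\mathcal U*\mathcal U^T)*\mathcal Z*(\mathcal I-\mathcal V*\mathcal V^T),\tag{3}$$

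where $\mathcal I$ is the identity tensor. In particular, $\overline{\mathcal P_T\mathcal Z}$ has rank at most $2rn_3$.

## 3 | THEOREM AND METHOD

Let $\{\mathcal W_a\}_{a=1}^N$ be an ortho-normal basis of $\mathbb R^{n_1\times n_2\times n_3}$. Let $\Omega$ contain each index independently with probability $p\in(0,1]$. The recovery method is

$$\min_{\mathcal X}\|\mathcal X\|_{\rm TNN}\quad\text{subject to}\quad\langle\mathcal W_a,\mathcal X\rangle=\langle\mathcal W_a,\mathcal M\rangle\ \text{ for all }a\in\Omega .\tag{4}$$

**Definition 1** (Tensor coherence conditions [1]). A tensor $\mathcal M$ of tubal rank $r$ has coherence $\nu$ with respect to the basis if either

$$\max_a\|\mathcal W_a\|^2\le\frac\nu n ,\tag{5}$$

in which case the basis is called Fourier-type, or both

$$\max_a\|\mathcal P_T\mathcal W_a\|_F^2\le\frac{2\nu r}{n},\tag{6}$$

$$\max_a\langle\mathcal W_a,\mathcal E\rangle^2\le\frac{\nu r}{n_1n_2n_3}.\tag{7}$$

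**Theorem 2.** *Let $\mathcal M$ have tubal rank $r\ge1$ and coherence $\nu$, and let $\beta\ge1$. If*

$$p\ \ge\ 6000\,\beta\,\frac{\nu r\log^2\big((n_1+n_2)n_3\big)}{\min(n_1,n_2)},\tag{8}$$

*then $\mathcal M$ is the unique minimiser of (4) with probability at least $1-2((n_1+n_2)n_3)^{-4\beta}$. Under (5), with the same probability, this holds simultaneously for all tensors of tubal rank at most $r$.*

Taking $\beta=1$ gives Theorem 2 of [1], with $c_0=6000$, $c_1=2$ and $c_2=4$. The constants have not been optimised.

**Remark 1.** In [1], both $n_1$ and $n_2$ are often abbreviated to $n$, and the denominator in (7) is printed as $n^2n_3$. The proofs there are written for $n_1=n_2$, where the two forms agree. If $n^2$ is read literally as $\min(n_1,n_2)^2$, Theorem 2 applies with $\nu$ multiplied by $\max(n_1,n_2)/n$. The appendix shows that the literal reading is false without an adjustment. It also shows that the factor $r$ in (8), which appears in the sample size announced in [1], cannot be dropped.

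## 4 | PROOF OF THEOREM 2

The proof uses two statements. Proposition 1 constrains every matrix that the sample fails to detect. Lemma 1 is the usual subgradient inequality [5], and describes what a failure of recovery would produce.

**Proposition 1.** *Fix real $d_1\times d_2$ matrices $A_1,\dots,A_N$, put $d=d_1+d_2$, and let $m$ be an integer with $pm\ge\log(12N^2)$. With probability at least $1-2e^{-pm}$, the inequality*

$$\sum_{a=1}^N\theta_a\langle A_a,X\rangle\ \le\ \big(v(\theta)+15\,m\log d\big)\,\|X\|_*\tag{9}$$

*holds for every $X$ with $\langle A_a,X\rangle=0$ for all $a\in\Omega$, and every $\theta\in\mathbb R^N$ with $\max_a\|\theta_aA_a\|\le1$. Here*

$$v(\theta)=\max\Big\{\Big\|\sum_a\theta_a^2A_aA_a^T\Big\|,\ \Big\|\sum_a\theta_a^2A_a^TA_a\Big\|\Big\}.$$

**Lemma 1.** *If $\mathcal M$ is not the unique minimiser of (4), there is a tensor $\mathcal Z\ne0$ whose coefficients $z_a=\langle\mathcal W_a,\mathcal Z\rangle$ vanish on $\Omega$ and which satisfies*

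$$\frac1{n_3}\|\mathcal P_{T^\perp}\mathcal Z\|_{\rm TNN}\le|\langle\mathcal E,\mathcal Z\rangle| .\tag{10}$$

We prove these in Sections 4.1 and 4.2. Sections 4.3 and 4.4 show that (9) rules out such a $\mathcal Z$. Beyond basic linear algebra, we need only the following classical result.

**Theorem 3** (Golden–Thompson [19, 20]). *For Hermitian matrices $H$ and $C$ of the same size, $\operatorname{tr}e^{H+C}\le\operatorname{tr}(e^He^C)$.*

### 4.1 | Proof of Proposition 1

**Step 1: a finite set of moves.** Scale each non-zero $A_a$ to norm one and scale $\theta_a$ inversely. We may then assume $\|A_a\|\le1$ and $|\theta_a|\le1$. Define

$$S_a=\begin{pmatrix}0&A_a\\A_a^T&0\end{pmatrix},\qquad \mathfrak B_a=\Big\{\frac{j}{5N}S_a:\ j=-N,\dots,N\Big\}.$$

Then $\|S_a\|\le1$ and $v(\theta)=\|\sum_a\theta_a^2S_a^2\|$. A *move* is a matrix $-B$ or $B-5B^2$ with $B$ in some $\mathfrak B_a$. There are at most $2N(2N+1)\le6N^2$ moves.

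For $|x|\le1/5$ we have $|x-5x^2|\le2|x|$. The bound $e^t\le1+t+t^2$, valid for $|t|\le1$, gives

$$e^{-x}+e^{x-5x^2}\le(1-x+x^2)+(1+x-5x^2+4x^2)=2 .$$

Applying this to the eigenvalues of $B\in\mathfrak B_a$ yields

$$e^{B-5B^2}-I\ \preceq\ I-e^{-B}.\tag{11}$$

**Step 2: the random event.** For a symmetric $d\times d$ matrix $H$, put

$$\sigma_H=\frac{e^H}{\operatorname{tr}e^H},\qquad y_a(H)=\max_{B\in\mathfrak B_a}\langle\sigma_H,\,I-e^{-B}\rangle .$$

For each integer $1\le k\le N/m$, let $J_k(H)$ consist of the $km$ indices with the largest values $y_a(H)$, with ties broken by index. These sets do not depend on $\Omega$ or $X$.

Consider the event that $\Omega$ meets $J_k(H)$ for every such $k$ and every sum $H$ of $k-1$ moves. By the union bound, it fails with probability at most

$$\sum_{k\ge1}(6N^2)^{k-1}(1-p)^{km}\le e^{-pm}\sum_{k\ge1}2^{-(k-1)}=2e^{-pm}.$$

Assume that this event occurs. The rest of the argument is deterministic.

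**Step 3: descent.** Let $X$ be as in the proposition. By homogeneity, assume $\|X\|_*=1$. Take a singular value decomposition $X=\sum_is_if_ig_i^T$ and set

$$\rho=\frac12\sum_is_i\begin{pmatrix}f_i\\g_i\end{pmatrix}\begin{pmatrix}f_i\\g_i\end{pmatrix}^T .$$

Then $\rho\succeq0$, $\operatorname{tr}\rho=1$ and $\langle\rho,S_a\rangle=\langle A_a,X\rangle$. We shall bound the sum of the numbers

$$u_a=\max_{B\in\mathfrak B_a}\langle\rho,\,B-5B^2\rangle .$$

They lie in $[0,1/20]$, because $0\in\mathfrak B_a$ and $x-5x^2\le1/20$. Let $u_{(1)}\ge\dots\ge u_{(N)}$ be their decreasing rearrangement.

The potential is $\Phi(H)=\log\operatorname{tr}e^H-\langle\rho,H\rangle$. We have $\Phi(0)=\log d$. Also $\Phi\ge0$, because $\langle\rho,H\rangle\le\lambda_{\max}(H)\le\log\operatorname{tr}e^H$. For symmetric $C$, Theorem 3 and $\log t\le t-1$ give

$$\Phi(H+C)-\Phi(H)\le\langle\sigma_H,\,e^C-I\rangle-\langle\rho,C\rangle .\tag{12}$$

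We claim that if $H$ is a sum of $k-1$ moves and $k\le N/m$, then one more move lowers $\Phi$ by at least $u_{(km)}/2$.

Choose $a\in\Omega\cap J_k(H)$. Fewer than $km$ indices $b$ have $y_b(H)>y_a(H)$, while at least $km$ have $u_b\ge u_{(km)}$. Hence some $b$ satisfies both $y_b(H)\le y_a(H)$ and $u_b\ge u_{(km)}$.

Let $B\in\mathfrak B_a$ attain $y_a(H)$. Since $a\in\Omega$, we have $\langle\rho,B\rangle=0$, and (12) gives

$$\Phi(H-B)-\Phi(H)\le-y_a(H).$$

Let $B'\in\mathfrak B_b$ attain $u_b$. Then (11) and (12) give

$$\Phi(H+B'-5B'^2)-\Phi(H)\le y_b(H)-u_b .$$

The two right-hand sides add up to at most $-u_{(km)}$. One of them is therefore at most $-u_{(km)}/2$, which proves the claim.

**Step 4: summation.** Start from $H=0$ and apply the claim for $k=1,\dots,\lfloor N/m\rfloor$. Since $\Phi\ge0$, we obtain $\sum_ku_{(km)}\le2\log d$. Bound $u_{(j)}$ by $1/20$ for $j<m$, and by $u_{(km)}$ for $km\le j<(k+1)m$. This gives

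$$\sum_au_a\le\frac m{20}+2m\log d .$$

The function $t\mapsto\langle\rho,\,tS_a-t^2S_a^2\rangle$ is 3-Lipschitz on $[-1,1]$ and is at most $5u_a$ at the points $t=j/N$. Its value at $\theta_a$ is thus at most $5u_a+3/N$. Summing over $a$ and using $d\ge2$,

$$\sum_a\theta_a\langle A_a,X\rangle-\Big\langle\rho,\sum_a\theta_a^2S_a^2\Big\rangle\le\frac m4+10m\log d+3\le15m\log d .$$

The subtracted term is at most $v(\theta)$, so (9) follows. ∎

### 4.2 | Proof of Lemma 1

There is a feasible tensor $\mathcal M+\mathcal Z\ne\mathcal M$ whose TNN is at most that of $\mathcal M$. Feasibility means that $z_a=0$ on $\Omega$.

Let $U'\Sigma'V'^T$ be a compact singular value decomposition of $\overline{\mathcal P_{T^\perp}\mathcal Z}$. By (3), $\overline{\mathcal U}^{\,T}U'=0$ and $\overline{\mathcal V}^{\,T}V'=0$. Hence $G=\overline{\mathcal E}+U'V'^T$ satisfies $\|G\|\le1$ and $\langle G,\overline{\mathcal M}\rangle=\operatorname{tr}\overline{\mathcal S}=\|\mathcal M\|_{\rm TNN}$. Therefore

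$$\|\mathcal M\|_{\rm TNN}\ge\|\mathcal M+\mathcal Z\|_{\rm TNN}\ge\langle G,\overline{\mathcal M}+\overline{\mathcal Z}\rangle=\|\mathcal M\|_{\rm TNN}+n_3\langle\mathcal E,\mathcal Z\rangle+\|\mathcal P_{T^\perp}\mathcal Z\|_{\rm TNN},$$

which gives (10). ∎

### 4.3 | Proof of Theorem 2 for a Fourier-type basis

We first fix the parameters for both cases. Put $\mu=\nu r/n$ and

$$m=\lceil4\beta p^{-1}\log D\rceil\le6\beta p^{-1}\log D .$$

Since $N\le D^2/4$, Proposition 1 applies, with failure probability at most $2D^{-4\beta}$. In both cases we shall have $d\le D+2N\le D^2$. By (8),

$$K:=15m\log d\le\frac{180\beta\log^2D}{p}<\frac1{32\mu}.\tag{13}$$

Now assume (5) and put $\kappa=\sqrt{\nu/n}$. Apply Proposition 1 to $A_a=\overline{\mathcal W_a}$. Suppose that its conclusion holds but recovery fails, and take $\mathcal Z$ from Lemma 1.

Scale $\mathcal Z$ so that $X=\overline{\mathcal Z}/n_3$ has nuclear norm one. Then $\langle A_a,X\rangle=z_a$ and $|z_a|\le\kappa$. The rank bound following (3), together with (10) and $\|\mathcal Z\|_F=\|z\|_2$, gives

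$$1\le\frac{\|\mathcal P_T\mathcal Z\|_{\rm TNN}+\|\mathcal P_{T^\perp}\mathcal Z\|_{\rm TNN}}{n_3}\le(\sqrt{2r}+\sqrt r)\|z\|_2\le\sqrt{6r}\,\|z\|_2 .$$

Choose $\theta_a=z_a/(2\kappa^2)$. Then $\|\theta_aA_a\|\le1/2$ and $v(\theta)\le\|z\|_2^2/(4\kappa^2)$. By (9),

$$K\ge\frac{\|z\|_2^2}{4\kappa^2}\ge\frac1{24\mu},$$

contradicting (13). The matrices $A_a$ do not depend on $\mathcal M$, so the same event serves for all tensors of tubal rank at most $r$. ∎

### 4.4 | Proof of Theorem 2 for any ortho-normal basis

Assume (6) and (7), and put $\alpha=\sqrt{\nu r/N}$. Summing (7) over $a$ gives $r\le\nu r$, so $\nu\ge1$.

Let $\Delta(\mathcal A)$ be the $N\times N$ diagonal matrix of the coefficients $\langle\mathcal W_b,\mathcal A\rangle$. Parseval's identity says that $\langle\Delta(\mathcal A),\Delta(\mathcal B)\rangle=\langle\mathcal A,\mathcal B\rangle$. We apply Proposition 1 to

$$A_a=\alpha\overline{\mathcal W_a}\ \oplus\ \Delta(\mathcal P_T\mathcal W_a).$$

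These matrices satisfy

$$\|A_a\|\le2\mu,\qquad\sum_aA_aA_a^T\preceq2\mu I,\qquad\sum_aA_a^TA_a\preceq2\mu I .\tag{14}$$

We check this one block at a time.

- *First block.* Its norm is at most $\alpha\|\overline{\mathcal W_a}\|_F=\sqrt{\nu r/(n_1n_2)}\le\mu$. The sums $\sum_a\overline{\mathcal W_a}\,\overline{\mathcal W_a}^{\,T}$ and $\sum_a\overline{\mathcal W_a}^{\,T}\overline{\mathcal W_a}$ are unchanged by an orthogonal change of basis. In the standard basis they equal $n_2n_3I$ and $n_1n_3I$. Multiplying by $\alpha^2$ gives $(\nu r/n_1)I$ and $(\nu r/n_2)I$.
- *Second block.* Its diagonal entries are $\langle\mathcal P_T\mathcal W_b,\mathcal P_T\mathcal W_a\rangle$, which have absolute value at most $2\mu$ by (6). The $b$th diagonal entry of $\sum_a\Delta(\mathcal P_T\mathcal W_a)^2$ is $\sum_a\langle\mathcal P_T\mathcal W_b,\mathcal W_a\rangle^2=\|\mathcal P_T\mathcal W_b\|_F^2\le2\mu$.

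Suppose that the conclusion of Proposition 1 holds but recovery fails. Take $\mathcal Z$ from Lemma 1 and set

$$X=\frac1{\alpha n_3}\overline{\mathcal P_{T^\perp}\mathcal Z}\ \oplus\ \Delta(\mathcal Z).$$

Then

$$\langle A_a,X\rangle=\langle\mathcal W_a,\mathcal P_{T^\perp}\mathcal Z\rangle+\langle\mathcal P_T\mathcal W_a,\mathcal Z\rangle=z_a ,$$

which vanishes on $\Omega$. By (7), $|\langle\mathcal E,\mathcal Z\rangle|\le\alpha\|z\|_1$. Hence (10) gives $\|X\|_*\le2\|z\|_1$.

Choose $\theta_a=\operatorname{sign}(z_a)/(8\mu)$. By (14), $\|\theta_aA_a\|\le1/4$ and $v(\theta)\le1/(32\mu)$. Since $z\ne0$, (9) and (13) give

$$\frac{\|z\|_1}{8\mu}\le2\Big(\frac1{32\mu}+K\Big)\|z\|_1<\frac{\|z\|_1}{8\mu}.$$

This contradiction completes the proof of Theorem 2. ∎

**Remark 2** (Complex bases). The theorem also holds for an ortho-normal basis of $\mathbb C^{n_1\times n_2\times n_3}$, with $24000$ in place of $6000$, so that $K<1/(128\mu)$. Replace transposes by adjoints and squared coefficients by squared moduli. Take real parts of the inner products in (9) and in Sections 4.1 and 4.2.

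Condition (10) is invariant under $\mathcal Z\mapsto i\mathcal Z$. We may therefore assume that $\operatorname{Re}z$ carries at least half of $\|z\|_2^2$ in Section 4.3, or at least half of $\|z\|_1$ in Section 4.4. The respective choices $\theta_a=\operatorname{Re}z_a/(2\kappa^2)$ and $\theta_a=\operatorname{sign}(\operatorname{Re}z_a)/(16\mu)$ give $K\ge1/(48\mu)$ and $K\ge1/(128\mu)$. Both are contradictions.

## 5 | CONCLUSION

We have reproved the recovery theorem of Ma et al. by studying the tensors that the sample cannot detect. The outcome can be summarised in three points.

1. Both coherence conditions are handled by the single inequality (9). Its proof uses only the Golden–Thompson inequality and a union bound.
2. The sampling rate and the polynomial failure probability of [1] are retained, with explicit constants and for rectangular tensors.
3. For Fourier-type bases, recovery is uniform at the same rate. In the matrix case, Liu [21] obtained uniform recovery from $O(rn\log^6n)$ Pauli coefficients through the stronger restricted isometry property. For exact recovery, the present argument needs $O(rn\log^2n)$.

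One logarithm in (8) counts the moves, and the other is the initial value of the potential. The argument does not reach the single-logarithm rates known for a fixed matrix in special bases [6, 10, 11].

## REFERENCES

1. Ma, S., Ai, J., Du, H., Fang, L., Mei, W.: Recovering low-rank tensor from limited coefficients in any ortho-normal basis using tensor-singular value decomposition. IET Signal Process. 15, 162–181 (2021)
2. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra Appl. 435(3), 641–658 (2011)
3. Zhang, Z., Aeron, S.: Exact tensor completion using t-SVD. IEEE Trans. Signal Process. 65(6), 1511–1526 (2017)
4. Lu, C., et al.: Exact low tubal rank tensor recovery from Gaussian measurements. In: Proc. IJCAI, pp. 2504–2510 (2018)
5. Candès, E.J., Recht, B.: Exact matrix completion via convex optimization. Found. Comput. Math. 9(6), 717–772 (2009)
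6. Gross, D.: Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory 57(3), 1548–1566 (2011)
7. Recht, B.: A simpler approach to matrix completion. J. Mach. Learn. Res. 12, 3413–3430 (2011)
8. Chen, Y.: Incoherence-optimal matrix completion. IEEE Trans. Inf. Theory 61(5), 2909–2923 (2015)
9. Bandeira, A.S., Singer, A., Strohmer, T.: Mathematics of Data Science, Section 16.4 (2026). arXiv:2607.11938
10. Hariri, E.: Optimal matrix completion (2026). arXiv:2611.40571
11. Yan, H., et al.: Achieving order-optimal matrix completion via nuclear norm minimization (2026). arXiv:2612.05894
12. Burstein, W., Iosevich, A., Krause, B.: Fourier ratio and restricted isometry via entropic descent (2026). arXiv:2609.22568
13. Burstein, W., Iosevich, A., Krause, B.: A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems (2026). arXiv:2610.39025
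14. Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Mach. Learn. 21(3), 269–304 (1995)
15. Tsuda, K., Rätsch, G., Warmuth, M.K.: Matrix exponentiated gradient updates for on-line learning and Bregman projection. J. Mach. Learn. Res. 6, 995–1018 (2005)
16. Hazan, E., Kale, S.: Extracting certainty from uncertainty: regret bounded by variation in costs. Mach. Learn. 80, 165–188 (2010)
17. Steinhardt, J., Liang, P.: Adaptivity and optimism: an improved exponentiated gradient algorithm. In: Proc. ICML (2014)
18. Hazan, E., Kale, S., Shalev-Shwartz, S.: Near-optimal algorithms for online matrix prediction. In: Proc. COLT (2012)
19. Golden, S.: Lower bounds for the Helmholtz function. Phys. Rev. 137, B1127–B1128 (1965)
20. Thompson, C.J.: Inequality with applications in statistical mechanics. J. Math. Phys. 6, 1812–1813 (1965)
21. Liu, Y.-K.: Universal low-rank matrix recovery from Pauli measurements. In: Advances in Neural Information Processing Systems 24 (2011)

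## APPENDIX

### The denominator in (7)

We show that $n_1n_2$ cannot be replaced by $\min(n_1,n_2)^2$. Take $n_1=n\ge2$, $n_2=n^2$ and $n_3=1$. Let $\mathcal M=\mathcal E$ be the matrix unit at position $(1,1)$. Then $r=1$, and $T$ consists of the matrices supported on the first row and first column.

Let $\Gamma=\{(1,1)\}\cup\{(2,j):2\le j\le n^2\}$, a set of $n^2$ positions. Use a Hartley basis on $\Gamma$ and another on its complement. On a set of size $s$, this real ortho-normal basis has entries $s^{-1/2}\big(\cos(2\pi jk/s)+\sin(2\pi jk/s)\big)$, whose squares are at most $2/s$.

A basis element supported on $\Gamma$ satisfies $\|\mathcal P_T\mathcal W_a\|_F^2=\langle\mathcal W_a,\mathcal E\rangle^2\le2/n^2$. Every other element satisfies $\langle\mathcal W_a,\mathcal E\rangle=0$ and

$$\|\mathcal P_T\mathcal W_a\|_F^2\le\frac{2(n^2+n-2)}{n^3-n^2}=\frac{2(n+2)}{n^2}\le\frac4n .$$

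Thus (6) and the altered form of (7) hold with $\nu=2$.

The matrix $Y=\sum_{a\in\Omega}\langle\mathcal W_a,\mathcal M\rangle\mathcal W_a$ is feasible. It is supported on $\Gamma$, so it has rank at most two, and $\mathbb E\|Y\|_*^2\le2\,\mathbb E\|Y\|_F^2=2p$. If $\mathcal M$ is a minimiser, then $\|Y\|_*\ge1$. By Markov's inequality, this has probability at most $2p$, which tends to zero when $p$ is of order $n^{-1}\log^2n$.

### The factor $r$ in (8)

Take $n_1=n_2=n=2^k$ and $n_3=1$. Consider the $k$-fold Kronecker products of

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

After division by $\sqrt n$, they form an ortho-normal basis satisfying (5) with $\nu=1$. Let $\mathcal M=\mathcal W_1$, which has rank $n$. The zero matrix is feasible unless $1\in\Omega$, so recovery has probability at most $p$. A rate of order $n^{-1}\log^2n$ is therefore insufficient.
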